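# A Short Proof of the Product Rate in Time-Varying Causal Survival Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Time-Varying Causal Survival Learning* bounds the error of a centered Cox estimator by $n^{-1/2}$ plus the product of two nuisance errors. We show by example that it is false for the pooled propensity score defined in that paper. We then give a short proof of the claimed rate, without logarithmic factors, for the event-time propensity score of Meng and Bojinov (2026). The proof uses one variance bound, one covariance identity and concavity. It needs no preliminary consistency argument, no empirical process theory and no derivatives in the nuisance functions. It yields a finite-sample bound for every choice of centering, with no restriction on the length of follow-up.

## Introduction

A patient on a transplant list is untreated until an organ arrives and treated afterwards. A Cox model with a time-varying treatment indicator describes this well. When baseline risk is fitted by a flexible learner, however, the learner's error passes into the estimated treatment effect.

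The time-varying causal survival learner (TV-CSL) of Anonymous (n.d.), which we call the source paper, addresses this by subtracting a propensity score from the treatment indicator. Its Proposition 1 asserts that nuisance errors $\alpha_n$ and $\rho_n$ lead to an error $\tilde O(\alpha_n\rho_n+n^{-1/2})$. The argument has a consistency step, a Donsker lemma, a second-order expansion in the nuisances, and an orthogonality property quoted from earlier work. It ends with a bound that also contains $\alpha_n^2+\rho_n^2$.

That proposition cannot be proved word for word, because it is false for the propensity score used there. We therefore make two contributions. First, we prove a bound that holds for any centering. For the event-time propensity score, it gives the full product rate under the source paper's two regularity conditions. Second, we show that the extra term in our bound cannot be dropped for the original propensity score: the error can be of order $n^{-1/4}$ where $n^{-1/2}$ is claimed.

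## Literature Review

Centering the treatment goes back to Robinson (1988), and biases of product form are central to double machine learning (Chernozhukov et al. 2018). Gao and Hastie (2021) carried the construction to Cox models with a fixed treatment. Conditioning on an event at time $t$ appears in the efficiency theory of Sasieni (1992) and Huang (1999).

The closest work is Meng and Bojinov (2026). They introduce the event-time propensity score for TV-CSL and the hazard-weighted measure used below. They show that the population score then vanishes for every offset. They also note, crediting Gao and Hastie, that pooled centering need not be orthogonal. The correction of the propensity score is theirs. Their Proposition 3 passes from Neyman orthogonality to a second-order remainder, on a finite horizon with the risk-set denominator bounded below. We replace that route by an exact identity and need neither restriction. Our comparison is with their main text; we have not checked the further conditions and proofs in their appendix.

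Two devices in our proof are classical. The cancellation of the risk-set denominator against the total intensity underlies Andersen and Gill (1982); we apply it to the absolute error of a risk-set average. Our concavity step follows Hjort and Pollard (1993), with a Hessian comparison of the kind used by Huang et al. (2013) and Kuchibhotla (2018).

The next two sections fix the model and review risk-set averages. We then define the estimator, state the results and discuss their limits. Complete proofs follow the references.

## Problem Set Up

### Notation and data

Units $i=1,\dots,n$ are i.i.d., with covariates $X_i\in\mathbb R^p$, adoption date $A_i\in[0,\infty]$, event time $T_i$ and censoring time $C_i$. Let $U_i=T_i\wedge C_i$, and let $\Delta_i$ indicate an observed event. Write
$$W_i(t)=1(A_i<t),\qquad Y_i(t)=1(U_i\ge t),\qquad r_i(t)=Y_i(t)\,e^{\eta_0(X_i)+W_i(t)X_i^\top\beta_0}.$$
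The symbol $|\cdot|$ is the Euclidean or Frobenius norm. The positive constants $c$ and $C$, and those implied by $\lesssim$, depend only on the bound $K$ in Proposition 1.

### Distributional assumptions

**Assumption 1 (Proportional Hazards).** Given $(X,A)$, the time $T$ has hazard $\lambda(t)\exp\{\eta_0(X)+W(t)X^\top\beta_0\}$. We put $\Lambda(t)=\int_0^t\lambda(s)\,ds$.

This is the source paper's model. Its causal assumptions give $x^\top\beta_0$ its interpretation and play no further part here.

**Assumption 2 (Independent Censoring).** The observed event process of unit $i$ has intensity $\lambda(t)r_i(t)$. That is, for every nonnegative predictable process $G$,
$$E[\Delta_iG(U_i)]=\int E[r_i(t)G(t)]\,d\Lambda(t).\tag{1}$$

This is the standard condition behind the partial likelihood, which the source paper uses implicitly. It holds when censoring is independent of $T$ given $(X,A)$ (Andersen et al. 1993). Each $G$ below is a measurable function of $t$ and $(X_j,W_j(t),Y_j(t))_{j\le n}$, and hence is predictable.

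When $X$, $\beta_0$ and $\eta_0$ are bounded, Assumption 1 gives
$$P(U\ge t\mid X)\le e^{-c\Lambda(t)}.\tag{2}$$

## Review of Risk-Set Averages

For a function $f=f(t,X,W(t))$, define the population and sample averages
$$E_tf=\frac{E[r(t)f]}{E[r(t)]},\qquad \hat E_tf=\frac{\sum_jr_j(t)f_j}{\sum_jr_j(t)}.$$
Almost surely no event occurs when a denominator vanishes, so such times are ignored. Variances and covariances under these laws are marked in the same way. Let
$$F(t)=P(U\le t,\Delta=1),\qquad F_n(t)=\frac1n\sum_i\Delta_i1(U_i\le t).$$
By (1), $dF=E[r(t)]\,d\Lambda$, and for bounded $f$,
$$E[\Delta f(U,X,W(U))]=\int E_tf\,dF.\tag{3}$$
Thus $E_t$ is expectation given an event at time $t$.

We measure a nuisance error $f_t(x)$ by
$$\|f\|^2=\int E_t[f_t(X)^2]\,dF(t).$$
By (2), $\|f\|^2\lesssim\int E[f_t(X)^2]e^{-c\Lambda}d\Lambda\lesssim\sup_tE[f_t(X)^2]$. An ordinary $L_2$ rate, uniform in $t$ if $f$ depends on $t$, therefore implies the same rate in $\|\cdot\|$.

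The two propensity scores are
$$a^{\rm pool}_t(x)=P(A\le t\mid\Delta=1,X=x),\qquad a^*_t(x)=E_t[W(t)\mid X=x].$$
The source paper uses the first, which pools events over all times. Meng and Bojinov (2026) use the second.

## Double Machine Learning Estimator

### The TV-CSL estimator

An independent training fold supplies a centering $\hat a_t(x)$ and an offset $\hat\nu_t(x)$. With $Z_i(t)=\{W_i(t)-\hat a_t(X_i)\}X_i$, the second stage maximizes the concave function
$$\ell_n(\beta)=\frac1n\sum_{\Delta_i=1}\Big[\hat\nu_{U_i}(X_i)+Z_i(U_i)^\top\beta-\log\sum_{j:\,U_j\ge U_i}e^{\hat\nu_{U_i}(X_j)+Z_j(U_i)^\top\beta}\Big].$$
We use only that $\ell_n(\hat\beta)\ge\ell_n(\beta_0)$. This covers any root of the score, and any maximizer over a set containing $\beta_0$.

The error of the outcome model is
$$\delta_t(x)=\hat\nu_t(x)-\eta_0(x)-\hat a_t(x)\,x^\top\beta_0.$$
TV-CSL takes $\hat\nu_t=\hat\eta+\hat a_t\,x^\top\tilde\beta$ for a first-stage fit $(\hat\eta,\tilde\beta)$, so that
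$$\delta_t=\hat\eta-\eta_0+\hat a_t\,x^\top(\tilde\beta-\beta_0).\tag{4}$$
The source paper's proof tracks no error in $\tilde\beta$. Under that convention, $\delta=\hat\eta-\eta_0$ and our $\rho_n$ below is its $\rho_n$. Proposition 2 treats a fitted $\tilde\beta$.

Finally, for a centering $a$, let
$$H(a)=\int\operatorname{Var}_t\big(\{W(t)-a_t(X)\}X\big)\,dF(t).$$
Up to sign, this is the $\beta$-derivative of the population score at $\beta_0$ and the true nuisances.

### Theoretical justification

**Proposition 1 (Convergence Rate).** *Let Assumptions 1 and 2 hold, and let $a$ be the function that $\hat a$ estimates. Suppose that:*

1. *$|X|$, $|\beta_0|$, $|\eta_0|$, $|a|$, $|\hat a|$ and $|\hat\nu|$ are at most $K$;*
2. *$H(a)$ is positive definite.*

*If $\|\hat a-a\|=O_p(\alpha_n)$ and $\|\delta\|=O_p(\rho_n)$, with $\alpha_n,\rho_n\to0$, then*
$$|\hat\beta-\beta_0|=O_p\big(\alpha_n\rho_n+n^{-1/2}+\|a-a^*\|\,\rho_n\big).\tag{5}$$
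*In particular, for $a=a^*$,*
$$|\hat\beta-\beta_0|=O_p\big(\alpha_n\rho_n+n^{-1/2}\big).$$
*Moreover, without condition 2 or any rate assumption, for every $n$ and conditionally on the training fold,*
$$\lambda_{\min}\{H(\hat a)\}\;E\big[1\wedge|\hat\beta-\beta_0|\big]\lesssim\|\hat a-a^*\|\,\|\delta\|+n^{-1/2}.\tag{6}$$

The proof is in the Appendix. Conditions 1 and 2 are the source paper's boundedness and eigenvalue conditions, with the second required only at $\beta_0$.

The law of total variance, conditioning on $X$, gives for every centering
$$H(a)=H(a^*)+\int\operatorname{Var}_t\big(\{a^*_t(X)-a_t(X)\}X\big)\,dF\succeq H(a^*).\tag{7}$$
So if $H(a^*)$ is positive definite, (6) shows that $\hat\beta$ is consistent as soon as either $\|\hat a-a^*\|$ or $\|\delta\|$ tends to zero.

The next result shows that the first-stage coefficient in (4) needs no rate assumption of its own, provided $\hat\eta$ attains its rate on the training points as well.

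**Proposition 2 (First-Stage Coefficient).** *Let Assumptions 1 and 2 hold on a training fold of size $n$. Let $|X|$, $|\beta_0|$, $|\eta_0|$ and $|\hat\eta|$ be at most $K$, and let $H(a^*)$ be positive definite. Suppose that $\tilde\beta$ maximizes the uncentered partial likelihood of that fold, with offset $\hat\eta$, over a fixed bounded set containing $\beta_0$. Then, even if $\hat\eta$ was fitted on the same fold,*
$$|\tilde\beta-\beta_0|=O_p(\hat\rho+n^{-1/2}),\qquad\text{where }\hat\rho^2=\frac1n\sum_j\{\hat\eta(X_j)-\eta_0(X_j)\}^2.$$

For pooled centering, the last term of (5) cannot be dropped.

**Proposition 3 (Failure of Pooled Centering).** *There is an uncensored model that satisfies all assumptions of the source paper, with $\hat a=a^{\rm pool}$ and $\sup_x|\hat\eta(x)-\eta_0(x)|=n^{-1/4}$, in which*
$$P\big(\hat\beta-\beta_0\ge c_0n^{-1/4}\big)\to1,\qquad c_0=\tfrac14\{2\log(5/3)-1\}>0.$$
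*This holds both for $\tilde\beta=\beta_0$ and for the fitted $\tilde\beta$ of Proposition 2.*

Taking $\alpha_n=\rho_n=n^{-1/4}$, this contradicts the source paper's stated rate and also the weaker bound at the end of its proof.

## Conclusion

The bias of the TV-CSL score is exactly a weighted covariance between the centering error and the exponentiated outcome error. The product rate is the Cauchy–Schwarz inequality for this covariance. Since the centering error is measured from $a^*$, the same identity explains why the pooled score fails.

### Limitations and Future Work

Like the source paper, we assume bounded covariates and nuisances and a linear treatment effect. Unbounded covariates would require a different curvature argument. We prove rates only; for asymptotic normality and variance estimation, see Meng and Bojinov (2026).

## References

Andersen, P. K.; Borgan, Ø.; Gill, R. D.; and Keiding, N. 1993. *Statistical Models Based on Counting Processes*. Springer.

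Andersen, P. K.; and Gill, R. D. 1982. Cox's regression model for counting processes: a large sample study. *Annals of Statistics*, 10(4): 1100–1120.

Anonymous. n.d. Time-Varying Causal Survival Learning. Manuscript.

Chernozhukov, V.; Chetverikov, D.; Demirer, M.; Duflo, E.; Hansen, C.; Newey, W.; and Robins, J. 2018. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21(1): C1–C68.

Gao, Z.; and Hastie, T. 2021. Estimating heterogeneous treatment effects for general responses. arXiv:2103.04277.

Hjort, N. L.; and Pollard, D. 1993. Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Huang, J. 1999. Efficient estimation of the partly linear additive Cox model. *Annals of Statistics*, 27(5): 1536–1563.

Huang, J.; Sun, T.; Ying, Z.; Yu, Y.; and Zhang, C.-H. 2013. Oracle inequalities for the lasso in the Cox model. *Annals of Statistics*, 41(3): 1142–1165.

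Kuchibhotla, A. K. 2018. Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

Meng, X.; and Bojinov, I. 2026. Time-varying causal survival learning under staggered adoption. arXiv:2503.00730, version dated November 17, 2026.

Robinson, P. M. 1988. Root-N-consistent semiparametric regression. *Econometrica*, 56(4): 931–954.

Sasieni, P. 1992. Information bounds for the conditional hazard ratio in a nested family of regression models. *Journal of the Royal Statistical Society: Series B*, 54(2): 617–635.

## Appendix

### Key Lemma for Risk-Set Averages

**Lemma 1.** *Let $f(t,X,W(t))$ take values in a bounded convex subset $D$ of a Euclidean space, and let $\phi$ be a bounded Lipschitz map from $D$ to a Euclidean space. Then, with a constant that depends also on these bounds,*
$$E\Big|\int\phi(\hat E_tf)\,dF_n-\int\phi(E_tf)\,dF\Big|\lesssim n^{-1/2}.$$

**Proof.** Apply (1) to $G(t)=|\hat E_tf-E_tf|$ and average over $i$. The factor $\sum_ir_i(t)$ cancels the denominator of $\hat E_t$:
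$$E\int|\hat E_tf-E_tf|\,dF_n=\int E\Big|\frac1n\sum_jr_j(t)(f_j-E_tf)\Big|\,d\Lambda(t).$$
For each $t$, the summands are i.i.d. with mean zero. By (2), their second moment is $\lesssim e^{-c\Lambda(t)}$. The right side is therefore
$$\lesssim n^{-1/2}\int e^{-c\Lambda/2}\,d\Lambda\lesssim n^{-1/2}.$$
Since $\phi$ is Lipschitz, we may replace $\hat E_t$ by $E_t$ at this cost. What remains, $\int\phi(E_tf)\,dF_n$, is an average of $n$ bounded i.i.d. variables with mean $\int\phi(E_tf)\,dF$. ∎

### Proof of Proposition 1

Condition on the training fold and put $g=e^{\delta_t(X)}$, so that $c\le g\le C$. By the definition of $\delta$, the weights in $\ell_n$ factor as
$$Y(t)\,e^{\hat\nu_t(X)+Z^\top\beta}=r(t)\,g\,e^{Z^\top(\beta-\beta_0)}.\tag{8}$$
Hence the score at $\beta_0$ is
$$S_n=\nabla\ell_n(\beta_0)=\frac1n\sum_i\Delta_iZ_i(U_i)-\int\frac{\hat E_t[gZ]}{\hat E_tg}\,dF_n.$$
Define also
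$$S=\int\Big(E_tZ-\frac{E_t[gZ]}{E_tg}\Big)dF,\qquad H_n=\int\widehat{\operatorname{Var}}_t(Z)\,dF_n,\qquad H=H(\hat a).$$

**Step 1: Sampling error.** The first term of $S_n$ is a bounded i.i.d. average, with mean $\int E_tZ\,dF$ by (3). For the second term, use Lemma 1 with $f=(g,gZ)$ and $\phi(u,v)=v/u$, where $u\ge c$. For $H_n$, use it with $f=(Z,ZZ^\top)$ and $\phi(v,M)=M-vv^\top$. This gives
$$E|S_n-S|+E|H_n-H|\lesssim n^{-1/2}.\tag{9}$$

**Step 2: Bias.** The integrand of $S$ equals $-\operatorname{Cov}_t(Z,g)/E_tg$. At each $t$, the variable $g$ is a function of $X$, so $Z$ may be replaced by $E_t[Z\mid X]=(a^*_t-\hat a_t)X$. Therefore
$$S=\int\frac{\operatorname{Cov}_t\big((\hat a_t-a^*_t)X,\;g-1\big)}{E_tg}\,dF.\tag{10}$$
Since $|g-1|\lesssim|\delta|$, Cauchy–Schwarz under $E_t$ and then under $dF$ gives
$$|S|\lesssim\|\hat a-a^*\|\,\|\delta\|.\tag{11}$$

**Step 3: Concavity.** By (8), $-\nabla^2\ell_n(\beta)$ is the $dF_n$-integral of the variance of $Z$ under a reweighting of $\hat E_t$, with density proportional to $ge^{Z^\top(\beta-\beta_0)}$. For $|\beta-\beta_0|\le1$, this density is at least some $c>0$. Because $\operatorname{Var}(v^\top Z)=\min_mE(v^\top Z-m)^2$ under any law, it follows that
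$$-\nabla^2\ell_n(\beta)\succeq cH_n\qquad\text{for }|\beta-\beta_0|\le1.$$

Let $\beta_0+u$ be the point of the segment from $\beta_0$ to $\hat\beta$ with $|u|=1\wedge|\hat\beta-\beta_0|$. Concavity and Taylor's formula give
$$0\le\ell_n(\beta_0+u)-\ell_n(\beta_0)\le|S_n|\,|u|-\tfrac c2\,u^\top H_nu.$$
Also $u^\top H_nu\ge\lambda_{\min}(H)|u|^2-|H_n-H|\,|u|$, since $|u|\le1$. Combining the two,
$$\lambda_{\min}(H)\,\big(1\wedge|\hat\beta-\beta_0|\big)\le\tfrac2c|S_n|+|H_n-H|.\tag{12}$$
Taking expectations and using (9) and (11) proves (6).

For (5), boundedness gives $|H(\hat a)-H(a)|\lesssim\|\hat a-a\|=o_p(1)$. Thus $\lambda_{\min}(H)\ge\lambda_{\min}\{H(a)\}/2$ with probability tending to one. Insert $\|\hat a-a^*\|\le\|\hat a-a\|+\|a-a^*\|$ in (6) and apply Markov's inequality conditionally on the training fold. The resulting rate tends to zero, so the truncation at 1 can be removed. ∎

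**Remark (existence).** Inequality (12) holds for every $\beta$ with $\ell_n(\beta)\ge\ell_n(\beta_0)$. Under the hypotheses of (5), this set is therefore compact with probability tending to one, and an unconstrained maximizer then exists.

**Remark (cross-fitting).** If $\ell_n$ is a weighted average over a fixed number of folds of comparable size, Step 3 applies to the averaged $S_n$, $H_n$ and $H$. Steps 1 and 2 apply fold by fold, so (5) is unchanged. The proof is also unchanged if the effect is linear in a bounded basis of functions of $X$. Finally, with $\nu^*=\eta_0+a^*x^\top\beta_0$, we have $\|\delta\|\lesssim\|\hat a-a^*\|+\|\hat\nu-\nu^*\|$. If these two errors have rates $r_a$ and $r_\nu$, we recover, in the bounded case, the rate $n^{-1/2}+r_a(r_a+r_\nu)$ of Meng and Bojinov (2026).

### Proof of Proposition 2

Work on the training fold, with $\hat a=0$ and $\delta=\hat\eta-\eta_0$. Step 3 is deterministic, so (12) holds for $\tilde\beta$ although $\delta$ depends on the data. By (7), $H(0)$ is positive definite.

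Let $S_n^0$ be the score with $\delta=0$. Neither $S_n^0$ nor $H_n$ involves $\hat\eta$, so (9) and (11) give $|S_n^0|+|H_n-H(0)|=O_p(n^{-1/2})$.

When $k$ units are at risk, $\hat E_t\delta^2\lesssim n\hat\rho^2/k$. Event times are almost surely distinct, so each $k$ occurs for at most one event. Hence
$$|S_n-S_n^0|=\Big|\int\frac{\widehat{\operatorname{Cov}}_t(Z,g-1)}{\hat E_tg}\,dF_n\Big|\lesssim\frac{\hat\rho}n\sum_{k=1}^n\sqrt{\frac nk}\le2\hat\rho.$$
Substitute these bounds in (12). Since $\tilde\beta$ lies in a fixed bounded set, removing the truncation costs only a constant. ∎

### Proof of Proposition 3

**The model.** Let $X\in\{0,1\}$ and $A\in\{0,\infty\}$ be independent and uniform, with no censoring. Take $\lambda=1$, $\eta_0=0$, $\beta_0=\log2$ and parameter region $[0,2]$. Generate the potential outcomes from the corresponding hazards, independently of $A$.

The five causal assumptions of the source paper hold, and $a^{\rm pool}_t=1/2$. Its eigenvalue condition also holds. Indeed, up to sign, the derivative of the population score is an integrated variance of the nonconstant variable $(W-1/2)X$, which is positive and continuous in $\beta\in[0,2]$.

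Take $\hat a=1/2$ and $\hat\eta(x)=\rho x$, with $\rho=n^{-1/4}$. By (4), $\delta=\theta x$, where $\theta=\rho+(\tilde\beta-\beta_0)/2$.

**The first stage.** We claim that $\rho/3\le\theta\le2\rho$ with probability tending to one. This is clear if $\tilde\beta=\beta_0$. Otherwise, the training score is
$$Q(\beta,\rho)=\frac1n\sum_i\Big[W_iX_i-\frac{n_{11}e^\beta}{n_0e^{-\rho}+n_{10}+n_{11}e^\beta}\Big].$$
Here $n_0$, $n_{10}$ and $n_{11}$ count the units at risk at $U_i$ in the cells $\{X=0\}$, $\{X=1,W=0\}$ and $\{X=1,W=1\}$. Comparing denominators shows that
$$Q(\beta+\rho,0)\le Q(\beta,\rho)\le Q(\beta,0).$$
With probability tending to one, $Q$ is strictly decreasing in $\beta$ and $Q(\cdot,0)$ has a root $\check\beta$. Proposition 1, with $\hat a=a=0$ and $\delta=0$, gives $\check\beta=\beta_0+O_p(n^{-1/2})$. The display places $\tilde\beta$ in $[\check\beta-\rho,\check\beta]$, which proves the claim.

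**The bias.** Put $s=e^{-t}$. Under $E_t$, the three cells have probabilities $(2,1,2s)/(3+2s)$. The measure $dF$ becomes $\frac14(3+2s)\,ds$ on $(0,1)$, and $a^*_t(1)=2s/(1+2s)$. Substituting in (10),
$$S=\frac{e^\theta-1}4\int_0^1\frac{1-2s}{2+e^\theta(1+2s)}\,ds=c_0\theta+O(\theta^2),$$
because
$$\int_0^1\frac{1-2s}{3+2s}\,ds=2\log\frac53-1.$$
This number is positive, since $25/9>e$.

By (9), $\ell_n'(\beta_0)=S_n\ge c_0\rho/4$ with probability tending to one. Since $|Z|\le1/2$, we have $-1/4\le\ell_n''\le0$ everywhere. Thus $\ell_n'>0$ on $(-\infty,\beta_0+c_0\rho)$, and the maximizer satisfies $\hat\beta\ge\beta_0+c_0n^{-1/4}$. ∎
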